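# Re-noising Is Not Rewinding: Limits of Depth-First Search in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical depth-first search backtracks by returning to a stored ancestor. Its diffusion counterpart backtracks by adding noise to the failed sample. We ask how much search power this substitution preserves. For every data distribution with a Lipschitz denoiser and a (possibly defective) log-Sobolev inequality, any adaptive sequence of denoising, re-noising and restart moves needs $e^{k-o(k)}$ moves to reach a target of probability $e^{-k}$, on any noise grid of subexponential size. This is the exponent of best-of-$N$. The bound is dimension-free and holds for every target, even with a perfect verifier. Classical backtracking, in contrast, can succeed in $O(k)$ moves. We also determine the exchange rate between the two operations: a search with $n$ moves and $R$ returns to stored states needs $\log n+R\ge(1-o(1))k$, and this threshold is attained. The proof uses a multiscale entropy that prices a search by the distance its noise level travels, however many decisions it makes.

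## 1 Introduction

Backtracking lets classical search solve a problem one piece at a time. When an extension fails, depth-first search (DFS) returns to an earlier node and keeps the progress made up to that node. This can turn an exponential cost into a linear one.

Zhang et al. (2025) bring DFS to diffusion models. Their algorithm denoises one particle until its verifier score falls below a threshold. It then applies the forward process to reach a higher noise level and tries again. We call this *re-noising*, and we call the classical return to a stored state *rewinding*. They report compute savings of up to a factor of two over their baselines.

In an autoregressive model the two operations coincide, since erasing the last token recovers the parent. In a diffusion model, re-noising draws a new parent. It is tempting to expect that short, frequent, well-timed re-noising steps would still act as an undo operation. **Can they deliver the exponential gains of classical backtracking?**

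We show that for regular data they cannot. In probability-flow coordinates, denoising and re-noising are the same reversible diffusion, so re-noising continues the random motion it was meant to cancel. A search can only modulate the metric of this diffusion. The main work is to show that such modulation, even at arbitrarily high frequency and with full knowledge of the state, has little effect on rare events.

The paper makes three contributions:

- **i)** We prove that adaptive re-noising cannot improve the exponent of best-of-$N$ (Theorem 1). This covers the DFS of Zhang et al. with any thresholds and backtracking depth, including its buffer (Corollary 1).
- **ii)** We prove that each rewind is worth at most one nat, and obtain the sharp threshold $\log n+R\approx k$ (Theorems 2 and 3).
- **iii)** Assuming only a Lipschitz denoiser, we show that the gain is at most linear in the log-SNR distance travelled, plus $O(\log n)$. This linear rate is attained (Theorem 1(a) and Proposition 3).

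## 2 Related Works

**Search with backtracking.** Rohatgi et al. (2025) prove guarantees for a value-guided walk on the autoregressive tree. Jeon, Vuong and Tao (2026) and Jeon and Tao (2026) develop versions for masked and continuous diffusion. Value-guided walks reweight transitions by the verifier, whereas diffusion DFS uses the verifier only to choose a direction. Fixed cycles of noising and denoising are studied by Xu et al. (2023) and Kang et al. (2026). With an exact model such cycles preserve the model distribution. Adaptive ones do not.

**Lower bounds for inference scaling.** The closest work is Azarmehr, Behnezhad and Ghafari (2026). They characterize optimal rewinding on a Markov chain and construct a chain with an absorbing trap on which rewinding saves an exponential factor. They, and Zhu and Lu (2026), also give worst-case lower bounds for inaccurate value oracles. Our bound holds for every regular data distribution and every target, against a search that knows both and may move in either direction. We know of no earlier bound of this kind for adaptive re-noising.

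**Entropy methods.** The splitting of the forward and reverse SDEs into probability flow and Langevin dynamics is standard (Karras et al., 2022). Comparing Dirichlet forms along the heat flow follows Kim and Milman (2012) and Klartag and Putterman (2023). We use an entropy form of Gross's (1975) hypercontractivity argument, under a change of measure as in Lehec (2013). State-dependent switching among invariant kernels is known to destroy invariance unless it is restricted (Roberts and Rosenthal, 2007). Our new tool is a multiscale entropy that quantifies this effect. The Poisson law in Theorem 2 is that of last-particle splitting (Guyader et al., 2011), and its proof is an elementary martingale argument.

## 3 Backgrounds

### 3.1 Diffusion Models

Let $X\sim p$ be a random vector in $\mathbb R^d$ with finite second moment. We index noise by the negative log-SNR $t$. After rescaling, the forward process is $X_t=X+\mathsf W_{e^t}$, where $\mathsf W$ is an independent Brownian motion. Let $q_t$ be the density of $X_t$. The denoiser is
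$$D_t(x)=\mathbb E[X\mid X_t=x]=x+e^t\nabla\log q_t(x),\qquad \nabla D_t(x)=e^{-t}\operatorname{Cov}(X\mid X_t=x)\succeq0 .$$
The probability-flow ODE $\dot x=\frac12(x-D_t(x))$ transports the densities $q_t$ to one another. Search takes place on the grid $t_i=t_0+ih$, $0\le i\le T$, with step $h\le1$ and range $\ell=Th$.

### 3.2 Regularity of the Data

We use two conditions, each required for all $t\in[t_0,t_T]$, with constants $L,\kappa\ge1$ and $b\ge0$.

**(A1)** The denoiser $D_t$ is $L$-Lipschitz.

**(A2)** For every smooth probability density $g$ relative to $q_t$, with $\log g$ and $\nabla\log g$ bounded,
$$\int g\log g\,dq_t\le\kappa\,\frac{e^t}{2}\int|\nabla\log g|^2g\,dq_t+b .$$

**Proposition 1.** *The following hold in every dimension.*

1. *If $p$ is log-concave, (A1) holds with $L=1$. If $p$ is $\alpha$-strongly log-concave, (A2) also holds with $\kappa=1+e^{-t_0}/\alpha$ and $b=0$.*
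2. *If $p$ is any distribution whose support has diameter $\Delta$, both hold with $L=1+\Delta^2e^{-t_0}/4$, $\kappa=2$ and $b=\Delta^2e^{-t_0}$.*

Thus arbitrary bounded multimodal data are covered. See Appendix D.1 for the proof.

## 4 Methods

**Problem Formulation.** A search holds a state $(t_i,x)$ and repeatedly makes one of five moves, staying on the grid:

- **Re-noise:** draw from the law of $X_{t_{i+1}}$ given $X_{t_i}=x$.
- **Denoise:** draw from the law of $X_{t_{i-1}}$ given $X_{t_i}=x$ (ideal DDPM).
- **Flow:** follow the probability-flow ODE down to $t_{i-1}$ (ideal DDIM).
- **Restart:** draw a fresh state from $q_{t_T}$. The first move is a restart.
- **Rewind:** return to any state visited earlier.

The choice may be randomized and may depend arbitrarily on the history, the data distribution and the target. This includes every verifier and every threshold rule.

The target is a measurable function $\phi:\mathbb R^d\to[0,1]$ with
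$$\int\phi\,dq_{t_0}=e^{-k},\qquad k\ge2 .$$
Whenever a denoise or flow move arrives at $(t_0,x)$, the search succeeds with probability $\phi(x)$. For example, $\phi(x)$ can be the probability that finishing the generation from $x$ yields an acceptable sample. Best-of-$N$ needs about $e^k$ trajectories. We write $n>T$ for the budget of moves.

### 4.1 Search by Re-noising

Let $P_0(n)$ be the largest success probability of a search with $n$ moves and no rewinds.

**Theorem 1.**

*(a) Under (A1),*
$$P_0(n)\le n^2\exp\Big(-k+24\sqrt{kL\,nh}\Big).$$

*(b) Under (A1) and (A2),*
$$P_0(n)\le\frac nh\exp\Big(-k+b+24\sqrt{kL(\ell+\kappa\log k)}\Big).$$

By (a), constant success probability requires $k=O(Lnh+\log n)$. The quantity $nh$ measures travel in log-SNR, so cutting the same travel into finer decisions helps only logarithmically. By (b), for fixed $L,\kappa,b,\ell$ and $T=e^{o(k)}$, it requires $n\ge e^{k-o(k)}$.

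A union bound over move sequences would give only $e^{O(n)-k}$. That allows a constant number of nats per move, which is the correct rate on an autoregressive tree. Theorem 1 removes this charge per decision.

**Idea of the proof.** Follow the state $Z$ in probability-flow coordinates. Given the exact noise level, its relative entropy would dissipate, but each decision could add a constant amount to it. Without the level, decisions add nothing, but the entropy need not dissipate. We therefore condition on the level blurred at scale $2^{-j}$ and call the resulting entropy $H_j$. Moving the level increases $H_j$ at rate $O(2^j)$. Dissipation at scale $j$ is disturbed by each finer scale $i$ with strength $O(2^{-i})$. In a sum $\sum_j\vartheta^jH_j$, the first effect is summable when $\vartheta<1/2$, and the second is absorbed when $\vartheta>1/4$. We take $\vartheta=1/3$. Details are in Appendix B.

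The DFS of Zhang et al. also keeps a buffer. Once its backtracking budget is spent, it descends a last time and takes the best stored state at each level. This does not change the exponent.

**Corollary 1.** *Run that DFS with the transitions above, any verifier, any thresholds and any backtracking depth, using at most $n$ moves. It succeeds with probability at most $(T+1)(k+1)P_0(n)$.*

### 4.2 Joint Scaling of Moves and Rewinds

We next allow unrestricted use of stored states.

**Theorem 2.** *A search with $n$ moves, at most $R$ of them rewinds, succeeds with probability at most*
$$\Pr\big[\operatorname{Poisson}\big(\log(1/P_0(n))\big)\le R\big].$$

Together with Theorem 1, this gives a sharp frontier.

**Theorem 3.** *Fix $L,\kappa,b,\ell$ and $\delta\in(0,1)$. Let $k\to\infty$ with $\log T=o(k)$.*

*(a) If $\log n+R\le(1-\delta)k$, the success probability tends to $0$, uniformly over dimensions, data satisfying (A1) and (A2), targets and searches.*

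*(b) Let $p=\mathcal N(0,\mathrm{Id})$, $t_0=0$ and $\ell=1$, and let $\phi$ be the indicator of a half-space. Suppose $T/k\to\infty$ and $n/(kT)\to\infty$. If $\log n+R\ge(1+\delta)k$, some search succeeds with probability tending to $1$.*

At this scale, one rewind is worth as much as multiplying the entire budget by $e$. The proofs are in Appendix C.

## 5 Solvable Examples

Two Gaussian examples show the size of the separation and the role of the assumptions. Their proofs are in Appendix D.

- *How fast is classical DFS on the same problem?*

**Proposition 2.** *Take the data, noise range and target of Theorem 3(b), with $T=\lceil6k\rceil$. There are fixed thresholds on a linear function of the denoised estimate for which DFS, rewinding to the parent after each failed test, succeeds within $14T+2$ moves in expectation.*

If each rewind is replaced by re-noising, Theorem 1(b) shows that constant success probability needs $\exp(k-O(\sqrt{k\log k}))$ moves. No retuning avoids this.

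- *When does re-noising give an exponential gain?*

**Proposition 3.** *There is $c>0$ with the following property. For all large $d$ and every integer $1/h$, there are Gaussian data in $\mathbb R^d$, a grid with $\ell=d+1$, and a half-space target with $k\ge cd$, such that $P_0(5d/h)\ge c$.*

Here $L=1$, so the linear dependence on $nh$ in Theorem 1(a) is optimal. The coordinates in this example have geometrically separated variances, which lets re-noising revise one of them while barely moving those already chosen. The gain is proportional to the number of such scales.

## 6 Limitations and Conclusion

For regular data, adaptive re-noising has the same rare-event exponent as best-of-$N$. Within our model, an exponential gain requires returning to stored states, and each return yields at most one nat.

The analysis assumes exact transitions. It does not cover learned-score error or gradient guidance, so it places no limit on the guided local search of Zhang et al. The regularity constants can be large for real data, and constant-factor savings at small budgets are consistent with our bounds. The lower bounds hold for all targets, while attainment is proved for Gaussian half-spaces. We do not claim that the second-order term in Theorem 1(b) is optimal.

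## References

- A. Azarmehr, S. Behnezhad, A. Ghafari. Caterpillar of Thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- A. Guyader, N. Hengartner, E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.*, 2011.
- K. Jeon, M. Tao. Imperfect verifiers, exact targets: Inference-time scaling for continuous generation. arXiv:2610.15281, 2026.
- K. Jeon, T.-D. Vuong, M. Tao. VGB for masked diffusion model. arXiv:2606.28301, 2026.
- H. Kang, N. I. Levi, C. E. Wegner, D. J. Korchinski, M. Wyart. Sampling data with chains of forward-backward diffusion steps. arXiv:2605.27006, 2026.
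- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse*, 2023.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- G. Roberts, J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 2007.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. Preprint, 2025.
- Y. Xu et al. Restart sampling for improving generative processes. *NeurIPS*, 2023.
- X. Zhang, H. Lin, H. Ye, J. Zou, J. Ma, Y. Liang, Y. Du. Inference-time scaling of diffusion models through classical search. arXiv:2505.23614, 2025.
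- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A Appendix Overview

Appendix B proves Theorem 1. Appendix C proves Theorem 2, Corollary 1 and Theorem 3. Appendix D proves Propositions 1–3.

## B Details about Search by Re-noising

We assume (A1) throughout. Sec. B.1 changes coordinates, Sec. B.2 proves the main estimate at a fixed time, and Sec. B.3 accounts for stopping and restarts.

### B.1 Denoising and re-noising in flow coordinates

Let $F_t$ solve $\partial_tF_t=\frac12(F_t-D_t\circ F_t)$ with $F_{t_0}=\mathrm{id}$. The vector field is smooth and globally Lipschitz. Hence $F_t$ is a smooth bi-Lipschitz diffeomorphism carrying $\pi:=q_{t_0}$ to $q_t$. We represent a state $(t,x)$ by $(t,z)$ with $z=F_t^{-1}(x)$. A flow move leaves $z$ unchanged.

With $J_t=\nabla F_t$, define
$$A_t=\tfrac{e^t}2J_t^{-1}J_t^{-\top},\qquad\langle v,w\rangle_t=v^\top A_tw,\qquad\mathcal L_tu=\pi^{-1}\operatorname{div}(\pi A_t\nabla u).$$
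By change of variables in the Dirichlet form, $\mathcal L_t$ is the operator $\frac{e^t}2(\Delta+\nabla\log q_t\cdot\nabla)$ written in the coordinate $z$. Extend $A_t$ to all real $t$ by its values at the endpoints of $[t_0,t_T]$.

**Lemma 1.** *For all $t,t'\in\mathbb R$ and at every point $z$,*
$$|v|_{t'}^2\le e^{L|t-t'|}|v|_t^2,\qquad|v^\top(A_t-A_{t'})w|\le\big(e^{L|t-t'|}-1\big)|v|_t|w|_t .$$

*Proof.* We have $\dot J_t=\frac12(\mathrm{Id}-\nabla D_t)J_t$, so $\eta=J_t^{-\top}v$ satisfies $\dot\eta=-\frac12(\mathrm{Id}-\nabla D_t)\eta$. Therefore
$$\partial_t|v|_t^2=\tfrac{e^t}2\,\eta^\top\nabla D_t\,\eta\in[0,L|v|_t^2].$$
This gives the first inequality. It also places the spectrum of $A_t^{-1/2}A_{t'}A_t^{-1/2}$ in $[e^{-L|t-t'|},e^{L|t-t'|}]$, which gives the second. ∎

**Lemma 2.** *Let $f$ be bounded and continuous, and put $u(t,z)=\mathbb E[f(F_{t'}^{-1}X_{t'})\mid X_t=F_t(z)]$. For $t\ne t'$, the function $u$ is smooth and*
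$$\partial_tu=\operatorname{sign}(t-t')\,\mathcal L_tu .$$
*Locally uniformly in $t\ne t'$, $\nabla u$ is bounded and $|\mathcal L_tu|\le C(1+|z|)$. Also $u(t,\cdot)\to f$ pointwise as $t\to t'$.*

*Proof.* Write $u(t,z)=\tilde u(t,F_t(z))$ and $\tilde f=f\circ F_{t'}^{-1}$. Then
$$\partial_tu=\partial_t\tilde u-\tfrac{e^t}2\nabla\log q_t\cdot\nabla\tilde u .$$
For $t<t'$, $\tilde u$ is a Gaussian smoothing of $\tilde f$, and $\partial_t\tilde u=-\frac{e^t}2\Delta\tilde u$. For $t>t'$, $q_t\tilde u$ is a Gaussian smoothing of $q_{t'}\tilde f$, and $\partial_t\tilde u=\frac{e^t}2(\Delta\tilde u+2\nabla\log q_t\cdot\nabla\tilde u)$. These representations give smoothness, the equation and the limit.

For $t<t'$, the first two spatial derivatives of $\tilde u$ are bounded. For $t>t'$, put $s=e^t-e^{t'}$ and $\bar X=X_{t'}-\mathbb E[X_{t'}\mid X_t]$. Then
$$\nabla\tilde u=s^{-1}\mathbb E[\tilde f\bar X\mid X_t],\qquad\nabla^2\tilde u=s^{-2}\mathbb E[(\tilde f-\tilde u)\bar X\bar X^\top\mid X_t].$$
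Both are bounded, because $\operatorname{Cov}(X_{t'}\mid X_t)=s\,\mathrm{Id}+s^2\nabla^2\log q_t$ is bounded by (A1). Finally, $J_t$ is bounded and $\nabla\log q_t$ grows at most linearly. ∎

Since $\pi$ has a finite first moment, these bounds justify differentiation under the integrals below. By a cutoff argument, they also give
$$\int\psi\,\mathcal L_tu\,d\pi=-\int\langle\nabla\psi,\nabla u\rangle_t\,d\pi$$
for bounded smooth $\psi$ with bounded gradient.

### B.2 The fixed-time bound

Consider a search without restarts or rewinds. It starts at a fixed level, and its initial flow coordinate has a probability density $g\le M$ relative to $\pi$. It may have side information about that coordinate.

We give each re-noise or denoise move duration $h$, during which the level changes at unit speed. Flow moves are instantaneous. Run the search for a fixed time $\Theta\in\{0,h,2h,\dots\}$, and let $P$ be the expectation of $\phi$ at the final flow coordinate.

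**Proposition 4.** *Let $0<\lambda\le1/24$ and $a_*=1-11\lambda$. Let $a:[0,\Theta]\to(0,a_*]$ be the constant $a_*$ or, under (A2), a solution of $\kappa\dot a=a(a_*-a)$. Then*
$$\log\frac1P\ge a(\Theta)k-\big(a(\Theta)-a(0)\big)b-a(0)\log M-\frac{4L}\lambda\Big(\ell+2\int_0^\Theta a\,d\tau\Big).$$
*For constant $a$, the term containing $b$ is absent.*

The proof occupies the next four subsections.

#### B.2.1 Conditioning on success

At each time $0,h,\dots,\Theta-h$, the search makes a choice $c$ from a finite set: a number of flow moves, and the direction of the next stochastic move. A *record* $\omega$ is the list of choices so far. It determines the current level $t_\omega$.

Let $\zeta_{\omega c}(z)$ be the conditional probability of choice $c$ given the record and the current coordinate. Every move uses fresh noise. By induction, replacing the search by the one that uses these probabilities preserves the joint law of record and coordinate at each decision time, and so preserves $P$.

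Markov operators contract $L^1(\pi)$. Hence $P$ is continuous under bounded $L^1(\pi)$ approximation of $g$, $\phi$ and the finitely many $\zeta_{\omega c}$. We may thus assume that all of these are continuous and bounded away from zero, changing $M$ and $k$ by arbitrarily small amounts.

At time $\tau$, let $g_\omega$ be the sub-probability density, relative to $\pi$, of the coordinate on record $\omega$. Let $V_\omega$ be the conditional expectation of the final value of $\phi$ given the record and the coordinate. Both are bounded above and away from zero. By Bayes' rule, during a move $g_\omega$ is the conditional expectation of its value at the start of the move. Lemma 2 therefore gives, **in either direction**,
$$\partial_\tau g_\omega=\mathcal L_{t_\omega}g_\omega,\qquad\partial_\tau V_\omega=-\mathcal L_{t_\omega}V_\omega .$$
At a decision,
$$g_{\omega c}=\zeta_{\omega c}\,g_\omega,\qquad V_\omega=\sum_c\zeta_{\omega c}V_{\omega c}.\tag{1}$$

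Put $\rho_\omega=g_\omega V_\omega/P$, $v=\nabla\log\rho_\omega$ and $\beta=\nabla\log V_\omega$. Integration by parts gives
$$\int\psi\,\partial_\tau\rho_\omega\,d\pi=\int\langle\nabla\psi,2\beta-v\rangle_{t_\omega}\,\rho_\omega\,d\pi.\tag{2}$$
The masses $\int\rho_\omega\,d\pi$ are constant during moves and additive at decisions, so they define a probability law on complete records. In the rest of Sec. B.2, $\mathbb E$ refers to this law, with $(\omega,Z)$ distributed as $\rho_\omega(z)\pi(dz)$ at time $\tau$. We write $t=t_\omega$.

Let $G=\mathbb E\log V_\omega(Z)$ and $B=\mathbb E|\beta|_t^2$. Integration by parts gives $\mathbb E[\partial_\tau\log V_\omega]=\mathbb E\langle v-\beta,\beta\rangle_t$. Adding (2) with $\psi=\log V_\omega$ yields
$$\dot G=B.\tag{3}$$
At a decision $G$ cannot decrease, by (1) and the convexity of $x\log x$.

#### B.2.2 The multiscale entropy

Let $\xi_0,\xi_1,\dots$ be independent variables with density $\frac12e^{-|\xi|}$, independent of $(\omega,Z)$. For $j\ge0$ define
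$$\epsilon_j=\frac\lambda L2^{-j},\qquad Y_j=t+\sum_{i\ge j}\epsilon_i\xi_i,\qquad w_j=\tfrac23\,3^{-j}.$$
The weights $w_j$ sum to one. The density $\chi_j$ of $Y_j-t$ is smooth and positive. It satisfies $|\chi_j'|\le\chi_j/\epsilon_j$, since it is a convolution with a Laplace density of scale $\epsilon_j$.

The log-density of $Z$ given $Y_j=y$, relative to $\pi$, is
$$\psi_j(z,y)=\log\frac{\sum_\omega\rho_\omega(z)\,\chi_j(y-t_\omega)}{\sum_\omega\big(\int\rho_\omega\,d\pi\big)\chi_j(y-t_\omega)}.$$
It is bounded uniformly in $j$, and $|\partial_y\psi_j|\le2/\epsilon_j$. Moreover
$$v_j:=\nabla_z\psi_j(Z,Y_j)=\mathbb E[v\mid Z,Y_j].$$
Define
$$H_j=\mathbb E\,\psi_j(Z,Y_j),\qquad I_j=\mathbb E|v_j|_{Y_j}^2,\qquad H=\sum_jw_jH_j,\qquad I=\sum_jw_jI_j .$$

We have $\mathbb E[\partial_\tau\psi_j]=0$, because $e^{\psi_j(\cdot,y)}$ always integrates to one. So during a move, (2) gives
$$\dot H_j=\mathbb E\langle v_j,2\beta-v\rangle_t+\mathbb E[\dot t\,\partial_y\psi_j].$$
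This is $O(2^j)$ locally uniformly inside the move, so $H$ can be differentiated termwise. By dominated convergence, $H$ and $G$ are continuous up to the ends of the move. Since $|\dot t|=1$ and $\sum_j2w_j/\epsilon_j=4L/\lambda$,
$$\dot H\le\sum_jw_j\,\mathbb E\langle v_j,2\beta-v\rangle_t+\frac{4L}\lambda.\tag{4}$$

At a decision, splitting the records does not change the law of $(t,Z)$, so it does not change $H$. The flow moves then shift each $t_\omega$ while $\rho_\omega$ stays fixed. Interpolating these shifts linearly and differentiating in the same way bounds the jump of $H$:
$$\Delta H\le\frac{4L}\lambda\,\mathbb E|\Delta t|.\tag{5}$$

#### B.2.3 Dissipation across scales

**Lemma 3.** *During a move,*
$$\sum_jw_j\,\mathbb E\langle v_j,v\rangle_t\ge(1-9\lambda)I,\qquad\sum_jw_j\,\mathbb E\langle v_j,\beta\rangle_t\le\sqrt{\frac{IB}{1-2\lambda}} .$$

*Proof.* Since $Y_i\to t$ almost surely,
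$$A_t=A_{Y_j}+\sum_{i>j}(A_{Y_i}-A_{Y_{i-1}}).$$
The matrices $A_y$ are bounded and uniformly Lipschitz in $y$, and $v$ is bounded. We may therefore take expectations termwise.

The vector $(A_{Y_i}-A_{Y_{i-1}})v_j$ is a function of $(Z,Y_i,\xi_0,\dots,\xi_{i-1})$. The variables $\xi_0,\dots,\xi_{i-1}$ are independent of $(\omega,Z,Y_i)$, so the conditional mean of $v$ given this whole tuple is $v_i$. Hence
$$\mathbb E\langle v_j,v\rangle_t=I_j+\sum_{i>j}\mathbb E\big[v_j^\top(A_{Y_i}-A_{Y_{i-1}})v_i\big].$$
By Lemma 1 and $e^x-1\le xe^x$, the $i$-th integrand has absolute value at most
$$\big(e^{L|Y_i-Y_{i-1}|}-1\big)e^{L|Y_i-Y_j|/2}\,|v_j|_{Y_j}|v_i|_{Y_i}\le N_i\,|v_j|_{Y_j}|v_i|_{Y_i},$$
where
$$N_i=\lambda2^{1-i}|\xi_{i-1}|\exp\Big(\tfrac32\lambda\sum_{m<i}2^{-m}|\xi_m|\Big).$$
For $0\le c<1$ we have $\mathbb Ee^{c|\xi|}=(1-c)^{-1}$ and $\mathbb E\,\xi^2e^{c|\xi|}=2(1-c)^{-3}$. Using $\prod(1-c_m)\ge1-\sum c_m$ gives
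$$\mathbb EN_i^2\le\frac{2\lambda^24^{1-i}}{1-12\lambda}\le(4\lambda2^{-i})^2 .$$
The variable $N_i$ is independent of $|v_i|_{Y_i}$. Applying Cauchy–Schwarz to the two factors $|v_j|_{Y_j}$ and $N_i|v_i|_{Y_i}$ gives
$$\mathbb E\langle v_j,v\rangle_t\ge I_j-4\lambda\sqrt{I_j}\sum_{i\ge1}2^{-i}\sqrt{I_i}.$$
Now $\sum_jw_j\sqrt{I_j}\le\sqrt I$, and
$$\sum_{i\ge1}2^{-i}\sqrt{I_i}\le\Big(I\sum_{i\ge1}\frac{4^{-i}}{w_i}\Big)^{1/2}=\sqrt{9I/2}.$$
The first claim follows from $4\sqrt{9/2}<9$.

For the second, Lemma 1 gives $\langle v_j,\beta\rangle_t\le|v_j|_{Y_j}\,e^{L|Y_j-t|/2}\,|\beta|_t$. Here $Y_j-t$ is independent of $|\beta|_t$, and $\mathbb Ee^{L|Y_j-t|}\le(1-2\lambda)^{-1}$. Apply Cauchy–Schwarz and sum over $j$. ∎

#### B.2.4 Proof of Proposition 4

Combine (3), (4) and Lemma 3 with the inequality
$$2a\sqrt{\frac{IB}{1-2\lambda}}\le B+\frac{a^2I}{1-2\lambda}.$$
Since $(1-9\lambda)(1-2\lambda)\ge a_*\ge a$, we obtain
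$$a\dot H-\dot G\le-a(a_*-a)I+\frac{4La}\lambda .$$
Under (A2), apply that inequality to the density $e^{\psi_j(\cdot,y)}$, transported to the level in $[t_0,t_T]$ nearest to $y$. Averaging over $y$ and $j$ gives $H\le\kappa I+b$. For either choice of $a$, it follows that
$$\frac d{d\tau}(aH-G)\le\dot a\,b+\frac{4La}\lambda .$$
Integrate this and add the jumps (5), taking time $0$ to precede the first decision:
$$\big[aH-G\big]_0^\Theta\le\big(a(\Theta)-a(0)\big)b+\frac{4L}\lambda\,\mathbb E\int a\,|dt|.\tag{6}$$
It remains to bound the travel term and the two boundary terms.

**Travel.** The level rises at no more than unit speed, so $|dt|\le2\,d\tau-dt$ on every record. The function $a$ is nondecreasing and at most one, so integration by parts gives $-\int a\,dt\le\ell$. Thus
$$\int a\,|dt|\le\ell+2\int_0^\Theta a\,d\tau .$$

**Final time.** Jensen's inequality gives $\mathbb E[\log\phi-\psi_j]\le\log\int\phi\,d\pi=-k$. Since $G=\mathbb E\log\phi\le0$, we have $H\ge k+G$, and hence $aH-G\ge a(\Theta)k$.

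**Initial time.** The level is deterministic, so
$$H=\mathbb E\log(gV/P)\le\log M+G-\log P .$$
Jensen's inequality under $g\,d\pi$ gives $G\ge\log P$. Hence $aH-G\le a(0)\log M-\log P$.

Substituting these three bounds into (6) proves the proposition. ∎

### B.3 Proof of Theorem 1

Call a re-noise, denoise or restart move a *tick*. Append restarts so that there are exactly $n$ ticks, and at most $2n$ moves. Let $Z_m$ be the flow coordinate after tick $m$.

After an arrival at $t_0$, the next move must be a tick. So each $Z_m$ is tested at most once, and the success probability is at most $\sum_{m\le n}\mathbb E\,\phi(Z_m)$. Expectations now refer to the original law.

We will apply Proposition 4 to stretches of ticks containing no restart. If the search would restart inside such a stretch, continue it instead with arbitrary stochastic moves. Since $\phi\ge0$, the proposition then bounds the contribution of the event that no restart occurs.

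**Part (a).** Let $\lambda=\sqrt{Lnh/k}$. The claim is trivial unless $\lambda\le1/24$. Split $\mathbb E\,\phi(Z_m)$ according to the tick of the last restart, and condition on the history before that restart. Proposition 4 applies with $M=1$, $a\equiv a_*$ and $\ell,\Theta\le nh$. Each term is at most
$$\exp\big(-k+11\lambda k+12Lnh/\lambda\big)=\exp\big(-k+23\sqrt{kLnh}\big).$$
There are at most $n^2$ terms.

**Part (b).** Let $\Lambda=\ell+\kappa\log k$ and $\lambda=\sqrt{L\Lambda/k}$. The claim is trivial unless $\lambda\le1/24$ and $n\le e^k$. In that case $k\ge576\log2$, so $\Lambda\ge\kappa$ and $\lambda\ge k^{-1/2}$. Choose the solution
$$a(\tau)=\frac{a_*}{1+\lambda e^{a_*(\Theta-\tau)/\kappa}} .$$
It satisfies
$$a(\Theta)\ge1-12\lambda,\qquad\int_0^\Theta a\,d\tau\le\kappa\log(1+1/\lambda)\le\kappa\log k,\qquad a(0)\le\sqrt k\,e^{-\Theta/(2\kappa)}.$$
For every $\Theta$, Proposition 4 therefore gives
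$$P\le M^{a(0)}\varepsilon,\qquad\varepsilon:=\exp\big(-k+b+20\sqrt{kL\Lambda}\big).\tag{7}$$

Fix $m$ and let $W=\lceil4\kappa k/h\rceil$. For $0\le j<W$, the event that the last restart up to tick $m$ is tick $m-j$ contributes at most $\varepsilon$ to $\mathbb E\,\phi(Z_m)$, by (7) with $M=1$.

Otherwise $m>W$, and the last $W$ ticks contain no restart. Condition on the list of moves through tick $m-W$. These lists form a prefix-free family of words of length at most $2n$ over four letters, so there are at most $16^n$ of them. On each list, the sub-probability law of $Z_{m-W}$ is at most $\pi$. This follows by induction, because every move preserves $\pi$ and a decision only removes mass.

Put $M=16^ne^k$. Lists of probability below $1/M$ contribute at most $e^{-k}$ in total. Given any other list, the density of $Z_{m-W}$ is at most $M$. With $\Theta=Wh$,
$$a(0)\log M\le\sqrt k\,e^{-2k}\cdot4e^k\le1 .$$
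By (7), these lists contribute at most $e\varepsilon$ in total. Altogether,
$$\mathbb E\,\phi(Z_m)\le(W+4)\varepsilon\le\frac{9\kappa k}h\,\varepsilon\le\frac1h\,e^{3\sqrt{kL\Lambda}}\varepsilon,$$
where the last step uses $y^2\le e^y$ for $y\ge0$. Summing over $m\le n$ completes the proof. ∎

## C Details about Rewinding

### C.1 Proof of Theorem 2

Let $\mathcal V_m(t,x)$ be the optimal success probability from $(t,x)$ with $m$ further moves and no rewinds. It is given by a Bellman recursion with four actions and is nondecreasing in $m$.

Set $S_0=P_0(n)$. After move $i$, set $S_i=1$ if the search has succeeded. Otherwise let $S_i$ be $\mathcal V_{n-i}$ at the current state. Then:

- A move other than a rewind satisfies $\mathbb E[S_{i+1}\mid\text{past}]\le S_i$, by the Bellman recursion.
- A rewind satisfies $S_{i+1}\le\max_{j\le i}S_j$, by monotonicity in $m$.

The rewinds divide the run into at most $R+1$ segments. On each, $S$ is a nonnegative supermartingale that starts no higher than its running maximum. By the maximal inequality, given the past, a segment raises $\log\max S$ by at least $y>0$ with probability at most $e^{-y}$.

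The total increase is thus stochastically dominated by a sum of $R+1$ independent unit exponentials. Success requires an increase of $\mu=\log(1/P_0(n))$. That sum is at least $\mu$ with probability $\Pr[\operatorname{Poisson}(\mu)\le R]$. ∎

### C.2 Proof of Corollary 1

Until its backtracking budget is spent, the algorithm uses no rewinds. Let $S^*$ be the maximum of $S$ in this first phase, and write $P_0=P_0(n)\ge e^{-k}$. The maximal inequality gives
$$\mathbb ES^*\le\int_0^1\min(1,P_0/y)\,dy=P_0\big(1+\log(1/P_0)\big)\le(k+1)P_0 .$$
Afterwards the level only decreases. So at most $T$ rewinds occur above $t_0$, and each returns to a state from the first phase. The segment following such a rewind succeeds with conditional probability at most $S^*$. A rewind at $t_0$ only selects a state already counted as tested. The segment before the first rewind succeeds with probability at most $P_0$. Adding these bounds proves the claim. ∎

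### C.3 Proof of Theorem 3

**Part (a).** Since $h=\ell/T$, Theorem 1(b) gives, for large $k$,
$$\log(1/P_0(n))\ge k-\log n-o(k)\ge R+\delta k/2 .$$
Theorem 2 and Chebyshev's inequality bound the success probability by $(R+\delta k/2)/(\delta k/2)^2$. This tends to zero because $R\le k$.

**Part (b).** By rotation, the target is $\{U\ge\theta\}$, where $U=x^{(1)}/\sqrt2$ is standard normal at level $t_0$ and $0<\theta\le\sqrt{2k}$. Choose $\gamma>0$ with $(1-\gamma)(1+\delta)>1$.

First draw $N=\lfloor n/(2T+2)\rfloor$ independent trajectories, using at most $n/2$ moves. We have $N\to\infty$ and $\log N=\log n-o(k)$. With probability tending to one, the largest value of $U$ exceeds $\sqrt{2(1-\gamma)\log N}$.

Then run $R'=\min(R,\lceil(1+\delta)k\rceil)$ rounds. In each round, rewind to the best state seen at $t_0$ and make $T$ pairs of moves, each a re-noise followed by a denoise. This costs $O(kT)=o(n)$ moves. One pair acts as
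$$U\mapsto rU+\sqrt{1-r^2}\,\mathcal N(0,1),\qquad r=\frac2{1+e^h}=1-\frac h2+O(h^2).$$

Suppose a round starts at $U_0=y\le\sqrt{2k}$, with $y\to\infty$. Since $h=1/T$, we have $hy^2\to0$. By the explicit solution of this linear recursion and Donsker's theorem,
$$y\big(U_{\lfloor2u/(hy^2)\rfloor}-y\big)\Longrightarrow\sqrt2\,\mathsf W_u-u$$
on compact intervals of $u$. The round covers $0\le u\le y^2/2$, and the supremum of the limit over all $u\ge0$ is a unit exponential.

The gain of the round is $\Gamma=\frac12\big((\max U)^2-y^2\big)\ge y(\max U-y)$. The convergence holds along every such sequence of starting points. Hence there are constants $K$ and $y_0$ such that, for all large $k$,
$$\mathbb E\min(\Gamma,K)\ge1-\gamma\qquad\text{for every }y\in[y_0,\sqrt{2k}].$$

Count every round after a success as gaining $K$. By Azuma's inequality, the truncated gains sum to at least $(1-\gamma)R'-k^{2/3}$ with probability tending to one. On this event, if the search has not succeeded, its best state satisfies
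$$U^2/2\ge(1-\gamma)(\log N+R')-o(k)\ge(1-\gamma)(1+\delta)k-o(k)>k .$$
That state has $U>0$ and therefore lies in the target, a contradiction. ∎

## D Details about the Examples

### D.1 Proof of Proposition 1

If $p$ is log-concave, so is $q_t$, and $\nabla D_t=\mathrm{Id}+e^t\nabla^2\log q_t\preceq\mathrm{Id}$. An $\alpha$-strongly log-concave law satisfies $\int g\log g\le\frac C2\int|\nabla\log g|^2g$ with $C=1/\alpha$, and such constants add under convolution, by tensorization (Bakry et al., 2014). So $q_t$ has $C=1/\alpha+e^t$. This proves part 1.

For part 2, $\operatorname{Cov}(X\mid X_t)\preceq\frac{\Delta^2}4\mathrm{Id}$ gives (A1). For (A2) we use the usual entropy decomposition for mixtures (see Chen et al., 2021). Put $s=e^t$, $\bar g=g*\mathcal N(0,s\,\mathrm{Id})$ and $\mathcal I=\frac s2\int|\nabla\log g|^2g\,dq_t$. The Gaussian log-Sobolev inequality, applied to each component, gives
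$$\int g\log g\,dq_t\le\mathcal I+\int\bar g\log\bar g\,dp .$$
The function $\log\bar g(x)+|x|^2/(2s)$ is convex. Also $\bar g\le1$ at some point of the support of $p$, because $\int\bar g\,dp=1$. Therefore, on that support,
$$\log\bar g\le\Delta|\nabla\log\bar g|+\frac{\Delta^2}{2s}\le\frac s2|\nabla\log\bar g|^2+\frac{\Delta^2}s .$$
Cauchy–Schwarz gives $\frac s2\int|\nabla\log\bar g|^2\bar g\,dp\le\mathcal I$. The entropy is thus at most $2\mathcal I+\Delta^2/s$. ∎

### D.2 Proof of Proposition 2

Score a state by the first coordinate of its denoised estimate, $x^{(1)}/(1+e^{t_i})$. A denoise move from $t_i$ adds to this score an independent centered Gaussian of variance
$$\frac1{1+e^{t_{i-1}}}-\frac1{1+e^{t_i}}\ge\frac h6 .$$
Use the threshold $(T-i)\sqrt{h/6}$ at level $t_i$. Passing the top level takes two restarts in expectation. A child of a passing state passes with probability at least $\Pr[\mathcal N(0,1)\ge1]>1/7$. Each level therefore costs at most $14$ moves in expectation, counting rewinds.

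The final score is at least $\sqrt{T/6}$. In the notation of Sec. C.3, this gives $U\ge\sqrt{T/3}\ge\sqrt{2k}\ge\theta$. ∎

### D.3 Proof of Proposition 3

Take $p=\mathcal N(0,\operatorname{diag}(e^1,\dots,e^d))$ and $t_0=0$. Standardize the coordinates as $U^{(i)}=x^{(i)}/\sqrt{e^i+e^t}$. Flow moves leave them unchanged. Re-noising from level $j$ to level $j+1$ acts independently on each coordinate as
$$U^{(i)}\mapsto r_{ij}U^{(i)}+\sqrt{1-r_{ij}^2}\,\mathcal N(0,1),\qquad r_{ij}^2=\frac{e^i+e^j}{e^i+e^{j+1}} .$$

Descend by flow moves. On first reaching level $i=d,\dots,1$, inspect $U^{(i)}$. If it is negative, re-noise to level $i+1$ and flow back, once. This uses at most $5d/h$ moves.

Before stage $i$, the coordinates $1,\dots,i$ are independent standard normals, independent of the other coordinates and of the earlier decisions. After stage $i$, the coordinate $U^{(i)}$ has second moment $1$ and mean
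$$c_0=\frac{1-\sqrt{2/(1+e)}}{\sqrt{2\pi}}>0 .$$
Later decisions depend only on lower coordinates, so they are independent of $U^{(i)}$ and of the noise it receives. Later moves therefore preserve its second moment and multiply its mean by at least $\prod_{j<i}r_{ij}\ge1/\sqrt2$.

The final sum $\Sigma=\sum_iU^{(i)}$ thus satisfies $\mathbb E\Sigma\ge c_1d$ and $\mathbb E\Sigma^2\le d^2$, where $c_1=c_0/\sqrt2$. Cauchy–Schwarz gives
$$\Pr[\Sigma\ge c_1d/2]\ge c_1^2/4 .$$
Under $q_{t_0}$ we have $\Sigma\sim\mathcal N(0,d)$, so this half-space has $k\ge c_1^2d/8$. Take $c=c_1^2/8$. ∎
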